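\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,bm}
\newtheorem{propo}{Proposition}
\newtheorem{theo}{Theorem}
\newcommand{\bi}{\bm\imath}
\newcommand{\bj}{\bm\jmath}
\newcommand{\bk}{\bm k}
\newcommand{\ib}{\bar{\bm\imath}}
\newcommand{\jb}{\bar{\bm\jmath}}
\newcommand{\kb}{\bar{\bm k}}
\newcommand{\gb}{\bar{\bm g}}
\newcommand{\bh}{\bm h}
\newcommand{\hs}{\bm h^*}
\newcommand{\he}{\tilde{\bm h}}
\newcommand{\bz}{\bm z}
\newcommand{\sat}{\mathrm{sat}}

\title{A short proof of convergence for a\\ fixed-wing aircraft path following controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the convergence theorem of Kai, Hamel and Samson for their aircraft path following controller. The theorem concerns flights with bounded wind and desired speed that stay clear of the control singularities, start with an attitude error other than $\pi$, and whose heading does not tend to the opposite of the desired one. The proof rests on one vector identity and one Lyapunov function. It also yields their local exponential stability theorem (no wind, constant desired speed, nondegenerate path). Two examples correct the original wording: the condition on the initial attitude is also needed for the speed to converge, and convergence of the sideslip angle needs a condition on the attack angle.
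\end{abstract}

\section{Introduction}

To follow a geometric path, an aircraft must choose a heading, regulate its speed, and orient itself so that thrust and aerodynamic forces produce the required turn. Many studies analyze the first task alone. Kai, Hamel and Samson \cite{KHS} treat all three, with an aerodynamic model related to that of \cite{PHMS} and with bounded integrators in the speed and heading loops. Their main result, Theorem~1 of \cite{KHS}, states that the errors converge to zero, ultimately exponentially, under nondegeneracy conditions that do not limit the size of the initial position error. Their Theorem~2 is a local exponential stability result. (We refer throughout to the arXiv text of that paper.)

The proof in \cite{KHS}, the only one we know, goes through a five-part lemma and four propositions. The heading loop is studied with and without perturbation, by two Barbalat-type arguments and by linearization. A chain of limits then links the attitude to the heading, and a theorem on interconnected systems is invoked for local stability. Related analyses of other controllers use LaSalle's principle, as for integral control on Lie groups \cite{ZSL}, or cascade estimates, as for flatness-based path following \cite{GMJA}.

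Our contribution is a direct proof based on two observations.
\begin{itemize}
\item The thrust law fixes the component of the acceleration error along the heading, and the attitude law fixes its cross product with the desired thrust axis. A double cross product therefore gives this error \emph{exactly}. This replaces the chain of limits.
\item If the usual cross term of the heading loop is multiplied by the cosine of the heading error, it produces dissipation on the \emph{whole} sphere. This removes the linearization and the separate treatment of the perturbed loop.
\end{itemize}
The closed loop then has a Lyapunov function $\sum_{i=1}^6\varepsilon^iF_i$ with elementary terms $F_i$, and both theorems follow from its partial sums. No outside stability theorem is used. Of the seven uniform lower bounds assumed in \cite[Theorem~1]{KHS} we need two, and only one if the desired speed has a bounded derivative.

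Several ingredients are borrowed. The attitude computation, the argument bounding the speed, the functions $F_2,F_3,F_4$, and the heading cross term without its cosine factor all appear in \cite{KHS}. Combining functions whose derivatives obey triangular inequalities is the method of Matrosov \cite{Mat}, as developed in \cite{LPPT,MN}.

Section~\ref{model} recalls the model. Section~\ref{control} gives the control laws, the error equations and the results. Section~\ref{compl} shows why the statements of \cite{KHS} cannot be taken entirely literally, and Section~\ref{concl} concludes. The proofs are in the appendices.

\section{Control model}\label{model}

\subsection{Notation}
\begin{itemize}
\item $\bm p$, $\bm v=\dot{\bm p}$ and $\bm a=\dot{\bm v}$ are the position, velocity and acceleration of the center of mass. The heading is $\bh=\bm v/|v|$, and $\Pi_{\bh}$ is the projection orthogonal to $\bh$.
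\item The body frame $\mathcal B=(\bi,\bj,\bk)$ rotates with angular velocity $\bm\omega$.
\item The wind velocity $\bm v_w$ is bounded and differentiable. The air-velocity $\bm v_a=\bm v-\bm v_w$ has coordinates $v_{a,i}$ in $\mathcal B$. The attack and sideslip angles are $\alpha=\arcsin(v_{a,3}/|v_a|)$ and $\beta=\arctan(v_{a,2}/v_{a,1})$, so that $\cos\alpha\,|\sin\beta|=|v_{a,2}|/|v_a|$.
\item $\sat^\Delta(x)=\alpha^\Delta(|x|)x$ is a smooth saturation of norm at most $\Delta$. The factor $\alpha^\Delta(\xi)\in(0,1]$ is continuously differentiable in $(\Delta,\xi)$, decreases with $\xi$, and equals $1$ at $\xi=0$.
\item $C$ and $\delta$ are positive constants that may change from line to line, and $A\asymp B$ means $\delta B\le A\le CB$. A function converges to zero \emph{exponentially} if it is $O(\exp(-\lambda t))$ as $t\to\infty$ for some $\lambda>0$.
\end{itemize}

\subsection{Aerodynamic forces and body dynamics}
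The inputs are $\bm\omega$ and the thrust $T$. With $m$ the mass and $\bm g$ the gravitational acceleration, the model of \cite{KHS} is
\[
m\bm a=m\bm g+T\bi-(c_0v_{a,1}\bi+\bar c_0v_{a,3}\bk)|v_a|+v_{a,2}\bm O(\bm v_a),
\]
where $\bar c_0>c_0>0$ and $\bm O$ is any function with $|\bm O|\le C|v_a|$. Equivalently,
\begin{equation}\label{acc}
\bm a=\gb+\tau\bi+\bm f,\qquad \gb:=\bm g-\frac{\bar c_0}{m}|v_a|\bm v_a,\qquad \bm f:=v_{a,2}\bar{\bm O},
\end{equation}
with $m\tau:=T+(\bar c_0-c_0)v_{a,1}|v_a|$ and $m\bar{\bm O}:=\bm O+\bar c_0|v_a|\bj$. We use $\tau$ as input in place of $T$.

\section{Control}\label{control}

\subsection{Objectives and useful relations}
The desired speed $v^*(t)$ is positive and bounded. (Boundedness is tacit in \cite{KHS}, where a bounded speed error is taken to imply a bounded speed.) The path has arc length $s$, unit tangent $\bm u$, and an orthonormal frame $(\bm u,\bm n_1,\bm n_2)$ such that
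\[
\frac{d\bm u}{ds}=\gamma_1\bm n_1+\gamma_2\bm n_2,\qquad \frac{d\bm n_i}{ds}=-\gamma_i\bm u,
\]
with $\gamma_1,\gamma_2$ bounded. It is to be followed in the direction $\sigma\bm u$, where $\sigma=\pm1$. Let $\bm q$ be the projection of $\bm p$ on the path and write $\bm p-\bm q=y_1\bm n_1+y_2\bm n_2$. Differentiation gives
\begin{equation}\label{kin}
\dot y_i=\bm v\cdot\bm n_i,\qquad \dot s=\frac{\bm v\cdot\bm u}{1-\gamma_1y_1-\gamma_2y_2}.
\end{equation}

\subsection{Control laws and error equations}
All the laws below are those of \cite{KHS}. Gains and saturation levels are positive constants unless stated otherwise.

\subsubsection{Speed control}
Let $e:=|v|-v^*$ and $\alpha_e:=\alpha^{\Delta_e}(|I+e/k_{T,3}|)$. The thrust and the bounded integral $I$ are given by
\begin{equation}\label{thrust}
\tau=\frac{\dot v^*-\gb\cdot\bh-k_{T,1}e-k_{T,2}\alpha_eI}{\bi\cdot\bh},\qquad
\dot I=k_{T,2}k_{T,3}\big(\sat^{\Delta_e}(I+e/k_{T,3})-I\big).
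\end{equation}
Here $k_{T,1}=k_{T,11}+k_{T,12}|e|^p$ with $p>1$, and $k_{T,2}$ is such that $k_{T,1}/k_{T,2}$ lies between two positive constants. Since $\frac d{dt}|v|=\bm a\cdot\bh$,
\begin{equation}\label{speed}
\dot e=-k_{T,1}e-k_{T,2}\alpha_eI+\bm f\cdot\bh,\qquad
\dot I=k_{T,2}\alpha_ee-k_{T,2}k_{T,3}(1-\alpha_e)I.
\end{equation}

\subsubsection{Guidance}
The desired heading $\hs$ may be any differentiable unit vector. For path following it is
\begin{equation}\label{guid}
\hs=-\bar y_1\bm n_1-\bar y_2\bm n_2+\sigma\sqrt{1-|\bar y|^2}\,\bm u,\qquad
\bar y:=k_1D\,\sat^{\Delta_h}(y)/|v|,
\end{equation}
where $D=\mathrm{diag}(d_1,d_2)$, $d_i\in(0,1]$, $\Delta_h=\mu|v|/(k_1\max d_i)$ and $\mu\in(0,1)$. With this choice, \eqref{kin} gives
\begin{equation}\label{pos}
y^\top\dot y\le-k_1(\min d_i)\,\alpha^{\Delta_h}(|y|)\,|y|^2+|v|\,|y|\,|\bh-\hs|.
\end{equation}

\subsubsection{Heading control}
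Let $\he:=\bh\times\hs$, $c:=\bh\cdot\hs$, $\bm\omega^*:=\hs\times\dot{\bh}^*$ and $\alpha_h:=\alpha^{\Delta_z}(|\bz+\he/k_z|)$. The bounded integral $\bz$ and the desired acceleration $\bm a^*$ are given by
\begin{gather}
\dot{\bz}=\bm\omega^*\times\bz+k_z\big(\sat^{\Delta_z}(\bz+\he/k_z)-\bz\big),\qquad \bz(0)=\bm0,\label{zlaw}\\
\bm a^*:=\dot v^*\bh+|v|(\bm\omega^*+\bm w)\times\bh,\qquad \bm w:=k_{h,1}\he+k_{h,2}\alpha_h\bz.\label{astar}
\end{gather}
Write $\bm x':=\dot{\bm x}-\bm\omega^*\times\bm x$ for the derivative in a rotating frame in which $\hs$ is fixed. Since $|v|\dot{\bh}=\Pi_{\bh}\bm a$,
\begin{equation}\label{head1}
\bh'=\bm w\times\bh+\bm o,\qquad \bz'=\alpha_h\he-k_z(1-\alpha_h)\bz,\qquad \bm o:=\Pi_{\bh}(\bm a-\bm a^*)/|v|.
\end{equation}
The second equation preserves $\bz\cdot\hs=0$. Hence $\bm w\cdot\hs=0$, and the first equation gives
\begin{equation}\label{head2}
\dot c=\bm w\cdot\he+\bm o\cdot\hs,\qquad \he'=-c\,\bm w+\bm o\times\hs.
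\end{equation}
Note also that $c^2+|\he|^2=1$, so that
\begin{equation}\label{chord}
\tfrac12|\he|^2\le1-c=\tfrac12|\bh-\hs|^2\le|\he|^2\quad\text{when }c\ge0.
\end{equation}

\subsubsection{Attitude control}
The desired frame $\bar{\mathcal B}=(\ib,\jb,\kb)$ is
\[
\ib:=\frac{\bm a^*-\gb}{|\bm a^*-\gb|},\qquad \jb:=\frac{\bm v_a\times\ib}{|\bm v_a\times\ib|},\qquad \kb:=\ib\times\jb.
\]
With $\bar{\bm\omega}$ its angular velocity and $\inf k_\omega(t)>0$, the control is
\begin{equation}\label{omega}
\bm\omega=\bar{\bm\omega}+k_\omega(t)\,\bm\nu,\qquad \bm\nu:=\bi\times\ib+\bj\times\jb+\bk\times\kb.
\end{equation}
Let $\theta\in[0,\pi]$ be the rotation angle between $\mathcal B$ and $\bar{\mathcal B}$. Rodrigues' formula gives $|\bm\nu|=2\sin\theta$ and $1+2\cos\theta=\bi\cdot\ib+\bj\cdot\jb+\bk\cdot\kb$. The derivative of this sum is $(\bm\omega-\bar{\bm\omega})\cdot\bm\nu$. Moreover $v_{a,2}=\bm v_a\cdot(\bj-\jb)$. Therefore
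\begin{equation}\label{att}
\frac d{dt}(1-\cos\theta)=-2k_\omega\sin^2\theta,\qquad |v_{a,2}|\le|v_a|\theta,\qquad |\bm f|\le C|v_a|^2\theta.
\end{equation}

\subsection{Convergence and stability}
A \emph{solution} is a continuously differentiable solution of the closed loop along which the above control expressions are defined. As in \cite{KHS}, the existence of solutions away from the zeros of the denominators is taken for granted. A \emph{flight} is a solution on $[0,\infty)$.

The first proposition ties the heading loop to the speed and attitude loops.

\begin{propo}\label{P1}
Along any solution,
\begin{equation}\label{ident}
(\ib\cdot\bh)(\bm a-\bm a^*)=\dot e\,\ib+\bh\times\big((\tau\bi+\bm f)\times\ib\big).
\end{equation}
\end{propo}

We now list six errors $x_i$ and attach a function $F_i$ to each:
\[
\renewcommand{\arraystretch}{1.4}
\begin{array}{c|cccccc}
i&1&2&3&4&5&6\\\hline
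x_i&\theta&|e|&|I|&|\he|&|\bz|&|y|\\
F_i&1-\cos\theta&\ \tfrac12(e^2+I^2)\ &\ eI\ &\ 1-c+\tfrac12k_{h,2}|\bz|^2\ &\ c\,\he\cdot\bz\ &\tfrac12|y|^2
\end{array}
\]
Set $r_n:=(x_1^2+\dots+x_n^2)^{1/2}$ and $V_n:=\varepsilon F_1+\varepsilon^2F_2+\dots+\varepsilon^nF_n$.

\begin{propo}\label{P2}
Given $M\ge2$, there are $\varepsilon,\delta>0$ such that, along any solution,
\begin{equation}\label{lyap}
\dot V_n\le-\delta r_n^2
\end{equation}
for $n\le5$ at all times when
\begin{equation}\label{box}
\theta\le1/M,\qquad |\bi\cdot\bh|\ge2/M,\qquad 1/M\le|v|\le M,\qquad |I|,\ |\bz|,\ |\dot v^*|\le M.
\end{equation}
It holds for $n=6$ if, in addition, $\hs$ is given by \eqref{guid}, $c\ge0$ and $|y|\le M$. Moreover $V_3\asymp r_3^2$, and $V_n\asymp r_n^2$ for $n=5,6$ when $c\ge0$.
\end{propo}

\begin{theo}[Convergence]\label{T1}
Consider a flight with $\theta(0)\ne\pi$ and $\inf_t|\bi\cdot\bm v|>0$. Assume that $\dot v^*$ is bounded or that $\inf_t|\bh\cdot(\bm a-\gb)|>0$. Then:
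\begin{enumerate}
\item[(i)] $\theta$, $|v|-v^*$, $I$, $v_{a,2}$ and $v_{a,2}/|v_a|$ converge to zero exponentially. So does $\beta$ if the attack angle stays away from $\pm\pi/2$, which is automatic without wind.
\item[(ii)] Either $(\bh+\hs,\bz)$ converges to zero, or $(\bh-\hs,\bz)$ converges to zero exponentially.
\item[(iii)] In the second case, if $\hs$ is given by \eqref{guid}, then $\bm p-\bm q$ and $\bh-\sigma\bm u$ converge to zero exponentially.
\end{enumerate}
\end{theo}

Both infima are assumed positive in \cite[Theorem~1]{KHS}. The uniform lower bounds assumed there on $1-\gamma_1y_1-\gamma_2y_2$, $|\bm a-\gb|$, $|\bm a^*-\gb|$ and $|\ib\times\bm v_a|$ are not used, and the one on $|v|$ follows from $|v|\ge|\bi\cdot\bm v|$.

Without wind and at constant speed $v^*$, the value of $\bm a-\gb$ along the desired motion is
\[
\bm b:={v^*}^2\Big(\frac{d\bm u}{ds}+\sigma\frac{\bar c_0}{m}\bm u\Big)-\bm g.
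\]
Assumptions A1 and A2 of \cite{KHS} express that this vector is neither tangent nor normal to the path:\footnote{The coordinate formulas printed in \cite{KHS} correspond to $\sigma=1$ and to the orientation $\bm u\times\bm n_1=-\bm n_2$. Their signs must be adapted in the other cases.}
\[
\textbf{A1:}\ \inf_s|\bm u\times\bm b|>0,\qquad\textbf{A2:}\ \inf_s|\bm u\cdot\bm b|>0.
\]

\begin{theo}[Local exponential stability]\label{T2}
Assume A1 and A2, no wind, $v^*$ constant, and $\hs$ given by \eqref{guid}. Then $(\bm p,\bm v,\mathcal B,\bz,I)=(\bm q,\sigma v^*\bm u,\bar{\mathcal B},\bm0,0)$ is locally exponentially stable within the invariant set $\bz\cdot\hs=0$, on which the integrator \eqref{zlaw} evolves.
\end{theo}

\section{Complementary issues}\label{compl}
This section is not needed for the proofs. It shows that the qualifications we have added to the wording of \cite{KHS} cannot be omitted. In the first two examples $v^*$ is constant, and all seven quantities bounded from below in \cite[Theorem~1]{KHS} are positive constants.

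\subsection{Speed when $\theta(0)=\pi$}
In \cite{KHS} the convergence of $|v|$ is announced before the condition $\theta(0)\ne\pi$. It can fail without that condition. Take $\xi>\Delta_e$, $I=\sat^{\Delta_e}(\xi)$ and $e=k_{T,3}(\xi-I)>0$, so that $\dot I=0$. Let the aircraft move along a horizontal straight path at speed $v^*+e$, with $\bh=\hs$, $\bz=\bm 0$ and no wind. Then $\bm a^*=\bm0$, and $\ib=-\gb/|\gb|$ is neither parallel nor orthogonal to $\bh$.

Choose $\mathcal B=(-\ib,\kb,\jb)$. Then $\theta=\pi$, $\bm\omega=\bm0$ and $v_{a,2}\ne0$. Take the admissible function $\bar{\bm O}=\eta|v_a|\bi$, with the constant $\eta$ chosen so that $\dot e=0$ in \eqref{speed}. The acceleration \eqref{acc} is parallel to $\ib$ and orthogonal to $\bh$, hence zero. This steady motion is thus a flight with $|v|\ne v^*$.

\subsection{Sideslip angle when $|\alpha|=\pi/2$}
Take $\bar{\bm O}=\bm0$ and a constant nonvertical $\bm v_a$ with $\bm g\cdot\bm v_a=\bar c_0|v_a|^3/m$. Then $\gb\ne\bm0$ and $\gb\cdot\bm v_a=0$. Let the aircraft move at speed $v^*$ along a straight path of direction $\sigma\bm u=\ib=-\gb/|\gb|$, in the constant wind $v^*\ib-\bm v_a$, with $I=0$ and $\bz=\bm0$. Let $\mathcal B$ initially differ from $\bar{\mathcal B}$ by a rotation about $\ib$ of angle in $(0,\pi)$.

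Then $\bm a=\bm0$ and $\bi=\ib$ at all times. Hence $v_{a,1}=0$ while $|v_{a,2}|=|v_a|\sin\theta\ne0$. The lateral airspeed tends to zero, but $|\beta|$ remains equal to $\pi/2$.

\subsection{Initialization of the heading integrator}
Suppose that $\bz$ started with a small component along $\hs$, all other errors being zero. It would not affect the motion, and $\frac d{dt}|\bz|=-k_z(1-\alpha^{\Delta_z}(|\bz|))|\bz|=o(|\bz|)$ would rule out exponential decay. The initialization in \eqref{zlaw} excludes this case.

\section{Concluding remarks}\label{concl}
Once the acceleration error is written as in \eqref{ident}, each of the six errors is dissipated up to terms involving the errors listed before it, and geometric weights turn this ordering into a Lyapunov function. The argument is insensitive to the sign of the thrust and needs no bound on $\dot{\bh}^*$. Like the original theorems, it concerns the ideal model, with unlimited thrust and the angular velocity as an input.

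\appendix

\section{Proof of Proposition \ref{P1}}
Let $\bm x:=\bm a-\bm a^*$. By \eqref{astar}, $\bm x\cdot\bh=\dot e$. Since $\bm a^*-\gb$ is parallel to $\ib$, relation \eqref{acc} gives $\bm x\times\ib=(\tau\bi+\bm f)\times\ib$. Substitute both in $\bh\times(\bm x\times\ib)=(\ib\cdot\bh)\bm x-(\bm x\cdot\bh)\ib$. \hfill$\square$

\section{Proof of Proposition \ref{P2}}
Under \eqref{box}, the quantities $e$, $\bm v_a$, $\tau$, $k_{T,1}$ and $k_{T,2}$ are bounded, $k_{T,2}\alpha_e$ and $\alpha_h$ are bounded away from zero, and $|\ib\cdot\bh|\ge1/M$. By \eqref{att} and \eqref{speed}, $|\bm f|\le C\theta$ and $|\dot e|+|\dot I|\le Cr_3$. Proposition~\ref{P1} then gives
\begin{equation}\label{obound}
|\bm o|\le C\big(|\dot e|+|\bm f|+|\tau|\theta\big)\le Cr_3.
\end{equation}
Hence, by \eqref{head1} and \eqref{head2}, $|\dot c|\le C$ and $|\he'|+|\bz'|\le Cr_5$. Also $|\bm o\cdot\hs|\le|\bm o||\he|$, because $\bm o$ is orthogonal to $\bh$. The error equations now give
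\begin{align*}
\dot F_1&=-2k_\omega\sin^2\theta&&\le-\delta x_1^2,\\
\dot F_2&\le-k_{T,1}e^2+|e||\bm f|&&\le-\delta x_2^2+Cr_1r_2,\\
\dot F_3&=-k_{T,2}\alpha_eI^2+I(\bm f\cdot\bh-k_{T,1}e)+e\dot I&&\le-\delta x_3^2+Cr_2r_3,\\
\dot F_4&\le-k_{h,1}|\he|^2-\bm o\cdot\hs&&\le-\delta x_4^2+Cr_3r_4,\\
\dot F_5&=-c^2\bm w\cdot\bz+c\,\bz\cdot(\bm o\times\hs)+\he\cdot(\dot c\,\bz+c\,\bz')&&\le-\delta x_5^2+Cr_4r_5,\\
\dot F_6&=y^\top\dot y&&\le-\delta x_6^2+Cr_5r_6.
\end{align*}
The fifth line uses $c^2=1-|\he|^2$, which gives $-c^2\bm w\cdot\bz\le-k_{h,2}\alpha_h|\bz|^2+C|\he||\bz|$ whatever the sign of $c$. The sixth holds under the additional hypotheses for $n=6$. It follows from \eqref{pos} and \eqref{chord}, since $(\Delta_h,|y|)$ then lies in a compact subset of $(0,\infty)\times[0,\infty)$.

Since $r_i\le r_{i-1}+x_i$, Young's inequality turns these lines into $\dot F_i\le-\delta x_i^2+C\sum_{j<i}x_j^2$. For $\varepsilon\le1/2$ it follows that
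\[
\dot V_n\le-(\delta-2C\varepsilon)\sum_{j\le n}\varepsilon^jx_j^2,
\]
which is \eqref{lyap} once $\varepsilon$ is fixed small enough. Finally, $F_1\asymp\theta^2$ and, for small $\varepsilon$, $F_2+\varepsilon F_3\asymp e^2+I^2$. Likewise \eqref{chord} gives $F_4+\varepsilon F_5\asymp|\he|^2+|\bz|^2$ when $c\ge0$. \hfill$\square$

\section{Proof of Theorem \ref{T1}}
Suppose first that $\dot v^*$ is bounded.

\emph{Bounds.} By \eqref{thrust} and \eqref{zlaw}, $|I|$ and $|\bz|$ decrease whenever they exceed $\Delta_e$ and $\Delta_z$ respectively, so they are bounded. By \eqref{speed} and \eqref{att},
\[
\dot F_2\le-k_{T,12}|e|^{p+2}+C|e|(1+e^2),
\]
which is negative for large $|e|$ because $p>1$. As $I$ is bounded, so are $F_2$ and $|v|$. The lower bound on $|\bi\cdot\bm v|$ now gives lower bounds on $|v|$ and $|\bi\cdot\bh|$. By \eqref{att}, $\theta$ decreases to zero from $\theta(0)<\pi$. Thus \eqref{box} holds for some $M$ from some time on.

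\emph{(i)} Proposition~\ref{P2} gives $\dot V_3\le-\delta V_3$, so $r_3\to0$ exponentially. The claims on sideslip follow from $\cos\alpha\,|\sin\beta|=|v_{a,2}|/|v_a|\le\theta$. Without wind, $\cos\alpha\ge|\bi\cdot\bh|\ge\delta$.

\emph{(ii)} Since $V_5$ is bounded, \eqref{lyap} shows that $r_5^2$ is integrable. The function $N:=|\he|^2+|\bz|^2$ satisfies $N+|\dot N|\le Cr_5^2$, so it has a limit and this limit is zero. By continuity $c\to-1$ or $c\to1$. The first case is the first alternative. In the second, $V_5\asymp r_5^2$ eventually, so $\dot V_5\le-\delta V_5$ and $r_5\to0$ exponentially. By \eqref{chord}, so does $\bh-\hs$.

\emph{(iii)} By \eqref{pos}, $\frac d{dt}\sqrt{1+|y|^2}\le|v||\bh-\hs|$, which is integrable. Hence $y$ is bounded. After enlarging $M$, Proposition~\ref{P2} gives $\dot V_6\le-\delta V_6$, so $y\to0$ exponentially. So does $\bh-\sigma\bm u$, since $|\hs-\sigma\bm u|\le2|\bar y|\le C|y|$.

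\emph{Unbounded $\dot v^*$.} The bound on $\dot v^*$ served only to absorb $\phi:=|\tau|\theta$ in \eqref{obound}. Under the other hypothesis,
\[
\bh\cdot(\bm a-\gb)=\tfrac d{dt}|v|-\gb\cdot\bh=\tau\,\bi\cdot\bh+\bm f\cdot\bh
\]
has constant sign. The middle expression shows that its integrals over unit intervals are bounded, and the last then gives $\int_t^{t+1}|\tau|\le C$. Part (i) does not use \eqref{obound}, so $\theta$ still decays exponentially, and $\exp(\lambda t)\phi$ is integrable for small $\lambda>0$.

Since $\bm o$ enters $\dot F_4$, $\dot F_5$ and $\dot N$ linearly with bounded coefficients, keeping $\phi$ only adds $C\phi$ to the bounds on $\dot V_5$, $\dot V_6$ and $|\dot N|$. The integrability statements are unchanged. Each inequality $\dot V_n\le-\delta V_n$ becomes $\frac d{dt}(\exp(\lambda t)V_n)\le C\exp(\lambda t)\phi$ for small $\lambda$, which again gives exponential decay. \hfill$\square$

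\section{Proof of Theorem \ref{T2}}
Consider the region where $c\ge0$ and $r:=r_6\le\rho$, with $\rho$ small. By \eqref{chord} and $|\hs-\sigma\bm u|\le C|y|$, it is a neighborhood of the equilibrium in which $r$ is equivalent to the norm of $(\bm p-\bm q,\bm v-\sigma v^*\bm u,\theta,\bz,I)$.

The following estimates hold there, uniformly along the path. By \eqref{kin}, \eqref{speed} and \eqref{att}, $\dot y$ and $\dot e$ are $O(r)$ and $\dot s=\sigma v^*+O(r)$. Thus $\bar y$ and $\dot{\bar y}$ are $O(r)$, and \eqref{guid} and \eqref{astar} give
\[
\dot{\bh}^*=v^*\frac{d\bm u}{ds}+O(r),\qquad \bm a^*-\gb=\bm b+O(r).
\]
The vector $\bm b$ is bounded and, by A2, bounded away from zero. Hence both $\ib$ and $\bi$ equal $\bm b/|\bm b|+O(r)$, while $\bh=\sigma\bm u+O(r)$.

For small $\rho$, A1 and A2 therefore keep every denominator of the control law away from zero, and all hypotheses of Proposition~\ref{P2} hold with a fixed $M$. So $V_6\asymp r^2$ and $\dot V_6\le-\delta V_6$ in this region. It follows that $r(t)\le Cr(t_0)\exp(-\lambda(t-t_0))$, with $C\ge1$ and $\lambda>0$ independent of the solution, as long as the solution stays in the region. If $Cr(t_0)<\rho$, it never leaves. \hfill$\square$

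\end{document}
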